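# A CALCULUS OF CURVATURE BOUNDS FOR FULLY AMENABLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully amenable set, and more generally a prox-regular set, has a length metric whose curvature is locally bounded above in the sense of Alexandrov. This paper asks what becomes of such bounds when sets are intersected. The bounds are shown to add if, at every common point, the inner product between any two of the normal cones is a sum of products of nonnegative linear functionals. When all the sets but one are given by constraints with linearly independent gradients, this just means that normals to different sets never form an obtuse angle. The right angle is the exact threshold. For two sets satisfying only the Mangasarian-Fromovitz condition, the absence of obtuse angles is not enough. The method also applies without smoothness: the epigraph of a 1-Lipschitz function is CAT(0) if and only if it contains every triangle whose sides it contains. The constant 1 is best possible in three or more variables.

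**Keywords.** Amenable sets, second-order epi-derivatives, prox-regularity, intersection rules, Alexandrov curvature, CAT(0) spaces.

## 1. Introduction.

The feasible set $C\subset\mathbb R^n$ of an optimization problem has a geometry of its own, in which the distance $d(x,x')$ is the infimum of the lengths of feasible paths from $x$ to $x'$. One says that $C$ has *curvature $\le\kappa$* if every point has a CAT($\kappa$) neighborhood for this metric. Small triangles are then no thicker than on the surface of constant curvature $\kappa$; see Bridson and Haefliger [1]. The value $\kappa=0$ is of particular interest, because in a CAT(0) set shortest paths are unique and distance is convex along them, even if the set is far from convex.

Poliquin and Rockafellar [2] call $C$ *fully amenable* if it is locally of the form $F^{-1}(D)$, where $F$ is $\mathcal C^2$, $D$ is polyhedral, and no nonzero $y$ in the normal cone $N(F(x)|D)$ has $\nabla F(x)^*y=0$. They observe that the second-order epi-derivative $(\delta_C)''_{x,v}$ of the indicator describes how $C$ curves. Their addition rule computes this epi-derivative for $C=C_1\cap\dots\cap C_m$ from those of the $C_i$, under the qualification

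$$v_1+\dots+v_m=0,\quad v_i\in N(x|C_i)\quad\Longrightarrow\quad v_1=\dots=v_m=0. \tag{1.1}$$

We ask whether intrinsic curvature has an addition rule too. *If each $C_i$ has curvature $\le\kappa_i$, what condition on the normal cones ensures that $C$ has curvature $\le\kappa_1+\dots+\kappa_m$?*

For a manifold with smooth boundary, the curvature bound was determined by Alexander, Berg and Bishop [3]. Fully amenable sets may have corners. They are prox-regular (see Rockafellar and Wets [4, 13.32]), so by Lytchak [5] they have some local bound. Alexander and Bishop [6] showed that extrinsic curvature $\le A$ gives the bound $A^2$. That estimate makes no use of the $\kappa_i$, and it gives 0 only for locally convex sets. Paths in amenable sets with $\mathcal C^1$ data have been studied by Lewis, Nicolae and Tian [7]. In $\mathbb R^3$, a theorem of Shefel identifies nonpositive curvature of domains with "two-convexity," a property that passes to intersections. It fails in $\mathbb R^4$; see Alexander, Kapovitch and Petrunin [8] for both facts. We know of no earlier intersection rule of the kind asked for.

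Our answer involves the following strengthening of (1.1):

$$\langle v_i,v_j\rangle\ge0\quad\text{for all } v_i\in N(x|C_i),\ v_j\in N(x|C_j),\ i\ne j. \tag{1.2}$$

**Addition rule:** The bounds add if (1.2) holds on $C$ and all the sets but one have linearly independent active constraint gradients (Corollary 3.4). For arbitrary prox-regular sets they add under a separable form of (1.2) (Theorem 3.3).

**Limits of the rule:** For two polyhedral normal cones with independent spans, a single obtuse pair of normals allows arbitrarily large curvature with $\kappa_1=\kappa_2=0$ (Theorem 3.5). When both sets have dependent gradients, (1.2) itself is insufficient (Example 3.6).

**Supremum rule:** Among 1-Lipschitz functions on $\mathbb R^n$, those with CAT(0) epigraph are characterized by a two-convexity property and are closed under arbitrary finite-valued suprema (Theorem 3.7). This is a version of Shefel's theorem in every dimension, with a sharp Lipschitz constant.

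Section 2 supplies the tools, which translate curvature bounds into inequalities on second-order data. The rules are proved in Section 3.

## 2. Contact Elements

A locally closed set $C$ is *prox-regular* if every point of $C$ has a neighborhood $U$ and a constant $\rho>0$ such that

$$\langle v,x'-x\rangle\le\tfrac12\rho|v||x'-x|^2\quad\text{for } x,x'\in C\cap U,\ v\in N(x|C); \tag{2.1}$$

see Poliquin, Rockafellar and Thibault [9]. Such a set is Clarke regular, its normal cone mapping has closed graph over $C$, and its tangent cone $T(x|C)$ is the polar $N(x|C)^\circ$. We write $\Pi_V$ for the projection onto a subspace or closed convex cone $V$.

Let $P$ be a two-dimensional subspace and $B:P\to\mathbb R^n$ a homogeneous quadratic mapping. For a basis $e_1,e_2$ of $P$ with $|e_1\wedge e_2|=1$, not necessarily orthonormal, write

$$B(e_1\cos\theta+e_2\sin\theta)=h+Z_1\cos2\theta+Z_2\sin2\theta,\qquad K(B)=|h|^2-|Z_1|^2-|Z_2|^2. \tag{2.2}$$

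The number $K(B)$ is the sum of the determinants of the components of $B$, so it is independent of the basis. The vector $h$ does depend on the basis, and any vector arising in this way will be called a *center* of $B$. Clearly

$$K(B)\le K(\Pi_VB)\quad\text{if the subspace } V \text{ contains a center of } B. \tag{2.3}$$

**Definition 2.1.** *A quadratic mapping $B:P\to P^\perp$ is a contact element of $C$ at $x$ if*

(i) $\operatorname{dist}(x+p+\frac12B(p),C)=o(|p|^2)$ *for $p\in P$, and*

(ii) *whenever $p\in P$ and $x+t_kp+\frac12t_k^2\omega_k\in C$ with $t_k\searrow0$ and $\omega_k\to\omega$, one has $\omega\in B(p)+T(x|C)$.*

For prox-regular $C$, condition (i) and Clarke regularity give

$$\operatorname{dist}\big(x+tp+t^2(\tfrac12B(p)+z),\,C\big)=o(t^2), \tag{2.4}$$

uniformly for $(p,z)$ in bounded subsets of $P\times T(x|C)$. For fully amenable sets, contact elements are determined by the epi-derivative.

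**Proposition 2.2.** *If $C$ is fully amenable at $x$, a quadratic mapping $B:P\to P^\perp$ is a contact element at $x$ if and only if*

$$(\delta_C)''_{x,v}(p)=-\langle v,B(p)\rangle\quad\text{for all } v\in N(x|C),\ p\in P. \tag{2.5}$$

**Proof.** Either condition forces $P\perp N(x|C)$. Take a representation $F^{-1}(D)$. For $p\in P$, the limits $\omega$ in (ii) form the nonempty polyhedron

$$S(p)=\{\omega\mid \nabla F(x)\omega+\nabla^2F(x)(p,p)\in T(F(x)|D)\};$$

see [4, 13.12 and 13.13]. By linear programming duality and formula (2.6) of [2], its support function is $-(\delta_C)''_{x,v}(p)$ for $v\in N(x|C)$ and $\infty$ elsewhere. Thus (2.5) says that $S(p)=B(p)+T(x|C)$. This is equivalent to (ii) together with $B(p)\in S(p)$ for all $p$. The latter is equivalent to (i), because the constraint qualification gives a local estimate $\operatorname{dist}(\cdot,C)\le c\operatorname{dist}(F(\cdot),D)$. $\square$

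We next localize a prox-regular set $C$ at one of its points, taken to be the origin. Put $C_0=C\cap\{|x|\le R\}$ with $R$ small. At a point with $|x|=R$, (2.1) gives $\langle v,x\rangle\ge-\frac12\rho R^2|v|$ for $v\in N(x|C)$. Hence $|v+\lambda x|^2\ge(1-\frac14\rho^2R^2)|v|^2$ for $\lambda\ge0$. By [4, 6.42], the normals to $C_0$ at $x$ are these vectors $v+\lambda x$. So the compact set $C_0$ satisfies (2.1) with $U=\mathbb R^n$ once $\rho$ is doubled. We may assume $\rho R\le1/8$.

Adding two instances of (2.1) shows that the nearest-point mapping $\operatorname{pr}$ onto $C_0$ satisfies

$$|\operatorname{pr}z-\operatorname{pr}z'|\le|z-z'|/(1-\rho\delta)\quad\text{if } z,z' \text{ lie within } \delta<1/\rho \text{ of } C_0. \tag{2.6}$$

By projecting segments, any $y,y'\in C_0$ can be joined in $C_0$ by a path of length at most $|y-y'|/(1-\rho|y-y'|)\le3R$.

The weight in the next proof is borrowed from Jäger and Kaul [10].

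**Lemma 2.3.** *Let $\Omega$ be a bounded interval or a flat cylinder $(0,a)\times\mathbb R/b\mathbb Z$. Let $u,\tilde u\in H^1(\Omega;C_0)$ each minimize the Dirichlet integral for its own boundary values. Then:*

(a) *$\Delta u$ is an integrable function, with $\Delta u\in N(u|C_0)$ and $|\Delta u|\le\rho|\nabla u|^2$ almost everywhere;*

(b) *$\sup_\Omega|u|\le\sup_{\partial\Omega}|u|$ and $\sup_\Omega|u-\tilde u|\le2\sup_{\partial\Omega}|u-\tilde u|$;*

(c) *if $\Omega=(0,1)$ and $u(0)=\tilde u(0)$, then $|u(\theta)-\tilde u(\theta)|\le\theta(2-\theta)|u(1)-\tilde u(1)|$.*

**Proof.** Compare $u$ with $\operatorname{pr}(u+t\phi)$ for a test function $\phi$. Using (2.6) and letting $t\searrow0$, we obtain

$$-\int\nabla u\cdot\nabla\phi\le\rho\int|\nabla u|^2\operatorname{dist}(\phi,T(u|C_0)).$$

So $\Delta u$ is a function bounded by $\rho|\nabla u|^2$. Localizing with $\phi$ parallel to rational vectors shows that it is almost everywhere polar to $T(u|C_0)$. This proves (a).

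Put $\chi=|u-\tilde u|$, $e=|\nabla u|^2+|\nabla\tilde u|^2$ and $\psi=1-\rho^2(|u|^2+|\tilde u|^2)\in[\frac12,1]$. From (a), (2.1) and Kato's inequality we get

$$\Delta|u|^2\ge|\nabla u|^2,\qquad\Delta\psi\le-\rho^2e,\qquad\Delta\chi\ge-\tfrac12\rho^2e\chi,$$

against nonnegative test functions in $H^1_0\cap L^\infty$. Therefore $\operatorname{div}(\psi^2\nabla(\chi/\psi))=\psi\Delta\chi-\chi\Delta\psi\ge0$. The weak maximum principle for $|u|^2$ and $\chi/\psi$ gives (b).

In (c), the minimizers are shortest paths of constant speed at most $3R$. Hence $\chi''\ge-\chi\ge-2\chi(1)$. The function $\chi(\theta)-\theta(2-\theta)\chi(1)$ is then convex and vanishes at both ends. $\square$

Let $X=C\cap\{|x|\le R/4\}$. By the lemma, shortest paths in $C_0$ between points of $X$ are unique and stay in $X$. They have length less than $R$, so they are also shortest in $C$. Thus $(X,d)$ is a compact geodesic space.

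Define $\operatorname{sn}$ by $\operatorname{sn}''+\kappa\operatorname{sn}=0$, $\operatorname{sn}(0)=0$, $\operatorname{sn}'(0)=1$, and put $\operatorname{md}r=\int_0^r\operatorname{sn}$. For small $R$, the space $X$ is CAT($\kappa$) if and only if

$$\varphi''+\kappa\varphi\ge1,\qquad\text{where }\varphi(\tau)=\operatorname{md}d(o,\sigma(\tau)), \tag{2.7}$$

for every point $o$ and unit-speed shortest path $\sigma$ in $X$; see [11, Chapter 9].

**Lemma 2.4.** *Let $u$ be a $W^{2,4}_{\rm loc}$ mapping of a planar domain into a prox-regular set $C$. At almost every point where $\nabla u$ has rank two, the second fundamental form $B(\nabla u\,a)=(\nabla^2u(a,a))^\perp$ is a contact element of $C$. Here $\perp$ denotes the component orthogonal to the range of $\nabla u$.*

**Proof.** The mapping $u$ is $\mathcal C^1$, so the range of $\nabla u$ is everywhere orthogonal to $N(u|C)$. For $q\in\mathbb Q^n$ let $v_q=\Pi_{N(u|C)}q$, a measurable function. At almost every point, $\nabla u$ is differentiable and all the $v_q$ are approximately continuous [12]. Let $0$ be such a point, of rank two, and let $x=u(0)$. Taylor's formula gives (i).

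For (ii), let $p=\nabla u(0)a$ and $x_k=x+t_kp+\frac12t_k^2\omega_k\in C$. Choose $z_k=t_ka+o(t_k)$ with $v_k:=v_q(z_k)\to v_q(0)$. Since $x_k-u(z_k)=o(t_k)$, (2.1) gives $\langle v_k,x_k-u(z_k)\rangle\le o(t_k^2)$. Also

$$u(t_ka)-u(z_k)=\nabla u(z_k)(t_ka-z_k)+o(t_k^2),$$

and the first term on the right is orthogonal to $v_k$. Hence $\langle v_k,x_k-u(t_ka)\rangle\le o(t_k^2)$, which gives $\langle v_q(0),\omega-B(p)\rangle\le0$. The vectors $v_q(0)$ are dense in $N(x|C)$. $\square$

The next proof aims at a Jacobi inequality for a fan of shortest paths, as in [3] and [6]. We reach it through energy-minimizing surfaces; compare the use of minimal discs by Lytchak and Wenger [13].

**Proposition 2.5.** *Let $C$ and $C_1,\dots,C_m\supset C$ be prox-regular. Suppose that $K(B)\le\kappa$ whenever $x\in C$, $B$ is a contact element of every $C_i$ at $x$, and $B$ has a center in $N(x|C)$. Then $C$ has curvature $\le\kappa$.*

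**Proof.** We verify (2.7) in $X$. We may assume that $o$ is not on $\sigma$. Let $r(\tau)=d(o,\sigma(\tau))$, and let $\Gamma(s,\tau)$, $0\le s\le r(\tau)$, be the unit-speed shortest path from $o$ to $\sigma(\tau)$. By Lemma 2.3(c), $\Gamma$ is Lipschitz.

Since $d(o,\Gamma(s,\tau))=s$, at points of differentiability we have $|\Gamma_s+\lambda\Gamma_\tau|\ge1=|\Gamma_s|$ for all $\lambda$. Thus $\Gamma_\tau\perp\Gamma_s$. With $j=|\Gamma_\tau|$ and $\theta=s/r$, Lemma 2.3(c) now gives

$$j^2+\theta^2r'^2\le\theta^2(2-\theta)^2\quad\text{almost everywhere.} \tag{2.8}$$

We claim that $j_{ss}+\kappa j\ge0$ as a distribution. It suffices to prove this on rectangles $(0,a)\times I$ with $a<\inf_Ir$. Reflect $\Gamma$ evenly in $\tau$ to obtain a mapping of a cylinder. Let $u=u^\varepsilon$ minimize $\int|u_s|^2+\varepsilon^2|u_\tau|^2$ among $C_0$-valued mappings with the same boundary values.

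After $\tau$ is rescaled, Lemma 2.3 applies to $u$ and its translates in $\tau$. It shows that $u$ has values in $X$, that $|u_\tau|$ is bounded independently of $\varepsilon$, and that

$$H:=u_{ss}+\varepsilon^2u_{\tau\tau}\in N(u|C).$$

Variations of the domain show that the Hopf differential of $u$ is holomorphic [14], so its real part $|u_s|^2-\varepsilon^2|u_\tau|^2$ is locally bounded. Then $H$ is locally bounded, and $u\in W^{2,4}_{\rm loc}$.

Where $\nabla u$ has rank two, $H=B(u_s)+B(\varepsilon u_\tau)$ is a positive multiple of a center of $B$. Lemma 2.4, applied to each $C_i$, and the hypothesis give

$$\langle u_{ss}^\perp,u_{\tau\tau}^\perp\rangle-|u_{s\tau}^\perp|^2\le\kappa|u_s\wedge u_\tau|^2 \tag{2.9}$$

at almost every such point. At almost every other point both sides vanish. Indeed, on $\{u_s=0\}$ we have $u_{ss}=u_{s\tau}=0$ almost everywhere. Where $u_s\neq0$ and $u_\tau=\lambda u_s$, the derivatives of $u_s\wedge u_\tau$ vanish almost everywhere, so $u_{s\tau}^\perp=\lambda u_{ss}^\perp$ and $u_{\tau\tau}^\perp=\lambda u_{s\tau}^\perp$.

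Let $w=(|u_\tau|^2+\delta^2)^{1/2}$ and let $\phi\ge0$ be a test function. Insert $\Phi=\phi u_\tau/w$ in the identity

$$\int\langle u_{s\tau},\Phi_s\rangle+\varepsilon^2\langle u_{\tau\tau},\Phi_\tau\rangle=\int\langle H,\Phi_\tau\rangle.$$

We have $H=H^\perp$, and $|\partial u_\tau|^2-(\partial w)^2\ge|(\partial u_\tau)^\perp|^2$ for either partial derivative $\partial$. Hence

$$\int w(\phi_{ss}+\varepsilon^2\phi_{\tau\tau})\ge\int\frac\phi w\Big(|u_{s\tau}^\perp|^2-\langle u_{ss}^\perp,u_{\tau\tau}^\perp\rangle\Big)\ge-\kappa\int\frac\phi w|u_s\wedge u_\tau|^2. \tag{2.10}$$

Letting $\delta\searrow0$, we may take $w=|u_\tau|$ in the outer terms, the last integrand being 0 where $u_\tau=0$.

Because the curves $\Gamma(\cdot,\tau)$ are shortest, $\|u_s\|_2\ge\|\Gamma_s\|_2$. Minimality then gives $\|u_\tau\|_2\le\|\Gamma_\tau\|_2$, and $\|u_s\|_2\to\|\Gamma_s\|_2$ as $\varepsilon\searrow0$. Uniqueness of shortest paths identifies every weak limit with $\Gamma$, and the norm bounds make the convergence strong in $H^1$. As $u_\tau$ is uniformly bounded, the outer terms of (2.10) pass to the limit. This proves the claim.

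For almost every $\tau$, Sturm comparison with the end values supplied by (2.8) now gives

$$j(s,\tau)\le\sqrt{1-r'^2}\,\operatorname{sn}s/\operatorname{sn}r.$$

Take a test function $\phi(\tau)\ge0$. The curve $\Gamma(r-\lambda\phi,\tau)$ has the same ends as $\sigma$, so its energy is no smaller. By Fubini's theorem, for almost all small $\lambda>0$,

$$\int\Big[(r'-\lambda\phi')^2+\frac{\operatorname{sn}^2(r-\lambda\phi)}{\operatorname{sn}^2r}(1-r'^2)-1\Big]d\tau\ge0.$$

Dividing by $\lambda$ and letting $\lambda\searrow0$ gives $r''\ge(1-r'^2)\operatorname{sn}'r/\operatorname{sn}r$. Therefore $(\operatorname{md}r)''\ge\operatorname{sn}'r=1-\kappa\operatorname{md}r$. $\square$

In the opposite direction, the calculus will need one inequality for every face of the normal cone. Let $E$ be a face of a closed convex cone $N$, and let $V=\operatorname{span}E$. Then for each $k$,

$$\{(z_1+w,\dots,z_k+w)\mid z_l\in N^\circ,\ w\in V^\perp\}\quad\text{is dense in }(E^\circ)^k. \tag{2.11}$$

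Indeed, the polar of the convex cone on the left consists of the $(v_1,\dots,v_k)\in N^k$ with $\sum v_l\in V$. Since $E$ is a face, this polar is $E^k$.

**Proposition 2.6.** *Let $C$ be prox-regular with curvature $\le\kappa$, and let $B$ be a contact element at $x$. Let $E$ be a face of $N(x|C)$ with span $V$. If $\Pi_VB$ has a center in $E$, then $K(\Pi_VB)\le\kappa$.*

**Proof.** Localize at $x$ and write $T=T(x|C)$. Fix $\xi,\eta\in P$, $v\in E$ and $z,z',c_+,c_-\in T$. By (2.4) there are points of $C$ of the form

$$a_\pm=x\pm t\xi+t^2(\tfrac12B(\xi)+z)+o(t^2),\qquad b_\pm=x\pm t\eta+t^2(\tfrac12B(\eta)+z')+o(t^2).$$

We estimate the sides and one diagonal of the quadrilateral $a_+b_+a_-b_-$.

Consider a side $ab$ whose ends correspond to $p,p'\in P$. Up to sign, $p'-p$ is $\xi+\eta$ or $\xi-\eta$. Accordingly put

$$\alpha_\pm=B(\xi\pm\eta)+2(z+z'-2c_\pm),\qquad\beta(s)=(1-s)a+sb-\tfrac12t^2s(1-s)\alpha_\pm.$$

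Then $\beta(s)=x+tp(s)+t^2(\frac12B(p(s))+z(s))+o(t^2)$, where $p(s)=(1-s)p+sp'$ and $z(s)=(1-s)^2z+2s(1-s)c_\pm+s^2z'\in T$. Projecting $\beta$ and using (2.4) and (2.6), we obtain

$$d(a,b)^2\le|a-b|^2+\tfrac1{12}t^4|\alpha_\pm|^2+o(t^4). \tag{2.12}$$

Write the constant-speed shortest path from $a_-$ to $a_+$ as $(1-s)a_-+sa_++t^2\zeta_t(s)$. By Lemma 2.3(a), $\zeta_t$ is uniformly bounded. By (ii), every cluster point of $\zeta_t(s)+z+2s(1-s)B(\xi)$ lies in $T$. Expanding $\int|\zeta_t'-(4s-2)v|^2\ge0$ gives $\int|\zeta_t'|^2\ge-8\int\langle v,\zeta_t\rangle-\frac43|v|^2$. By Fatou's lemma,

$$d(a_-,a_+)^2\ge|a_+-a_-|^2+t^4\Big(8\langle v,z\rangle+\tfrac83\langle v,B(\xi)\rangle-\tfrac43|v|^2\Big)+o(t^4). \tag{2.13}$$

Let this path have length $2\ell$ and midpoint $y=x+O(t^2)$. For $b=b_\pm$, (2.7) gives

$$\operatorname{md}d(b,a_+)+\operatorname{md}d(b,a_-)\ge2(1-\kappa\operatorname{md}\ell)\operatorname{md}d(b,y)+2\operatorname{md}\ell.$$

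Use $\operatorname{md}r=\frac12r^2-\frac\kappa{24}r^4+O(r^6)$, with the leading Euclidean values of the distances in the quartic terms. The result is

$$d(b,a_+)^2+d(b,a_-)^2\ge2d(b,y)^2+2\ell^2-\tfrac23\kappa t^4|\xi\wedge\eta|^2+o(t^4).$$

Adding over $b=b_\pm$ shows that the four squared sides total at least

$$|b_+-b_-|^2+d(a_-,a_+)^2-\tfrac43\kappa t^4|\xi\wedge\eta|^2+o(t^4).$$

In Euclidean terms, the squared sides minus the squared diagonals equal $|a_++a_--b_+-b_-|^2$. Combining this with (2.12) and (2.13), we find

$$|B(\xi)-B(\eta)+2(z-z')|^2+\tfrac16\big(|\alpha_+|^2+|\alpha_-|^2\big)-8\langle v,z\rangle-\tfrac83\langle v,B(\xi)\rangle+\tfrac43|v|^2\ge-\tfrac43\kappa|\xi\wedge\eta|^2.$$

This inequality is unchanged when one vector of $V^\perp$ is added to all of $z,z',c_\pm$. By (2.11) it therefore holds for all $z,z',c_\pm\in E^\circ$.

Take the Moreau decomposition $B(p)=\nu(p)+\pi(p)$, with $\nu(p)=\Pi_EB(p)$ and $\pi(p)\in E^\circ$. Choose $v=\nu(\xi)$, $z=0$, $z'=\frac12\pi(\xi)$ and $c_\pm=\frac14(\pi(\xi)+\pi(\xi\pm\eta))$. The inequality becomes

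$$|\nu(\xi)-B(\eta)|^2+\tfrac16|\nu(\xi+\eta)|^2+\tfrac16|\nu(\xi-\eta)|^2-\tfrac43|\nu(\xi)|^2\ge-\tfrac43\kappa|\xi\wedge\eta|^2. \tag{2.14}$$

Now expand $\Pi_VB$ as in (2.2), with $h\in E$. Put $\xi_\theta=e_1\cos\theta+e_2\sin\theta$ and $\nu=\nu(\xi_\theta)$, and let a bar denote the average over $\theta$. Apply (2.14) with $\xi=\xi_\theta$ and $\eta=\lambda\xi_{\theta+\pi/2}$. The average of $|\nu(\xi\pm\eta)|^2$ is $(1+\lambda^2)^2\overline{|\nu|^2}$, and $\langle\nu,B(\eta)\rangle=\lambda^2(2\langle\nu,h\rangle-|\nu|^2)$. After averaging, the constant terms cancel, and the terms of order $\lambda^2$ give

$$3\,\overline{\langle\nu,h\rangle}-2\,\overline{|\nu|^2}\le\kappa.$$

Since $h\in E$, we have $\langle\nu,h\rangle\ge\langle B(\xi_\theta),h\rangle$, whose average is $|h|^2$. Also $|\nu|\le|\Pi_VB(\xi_\theta)|$, so $\overline{|\nu|^2}\le|h|^2+\frac12|Z_1|^2+\frac12|Z_2|^2$. Hence $K(\Pi_VB)\le\kappa$. $\square$

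## 3. Calculus Rules

A center in $N(x|C_1)+N(x|C_2)$ need not project into either cone, so Proposition 2.6 cannot simply be applied once to each set. We shall average its inequalities over faces instead. The following condition makes that possible.

**Definition 3.1.** *Closed convex cones $N_1,N_2\subset\mathbb R^n$ are separably coupled if there are finitely many vectors $g_l\in N_1^\circ$ and $g_l'\in N_2^\circ$ with*

$$\langle u_1,u_2\rangle=\sum_l\langle g_l,u_1\rangle\langle g_l',u_2\rangle\quad\text{for all }u_1\in N_1,\ u_2\in N_2. \tag{3.1}$$

Condition (3.1) implies $\langle u_1,u_2\rangle\ge0$. The gap between the two conditions is the one between the minimal and maximal tensor products of cones; see Aubrun, Lami, Palazuelos and Plávala [15].

The next proposition is the central step. Its first half was suggested by the determinantal formula that expresses a regularized inverse as an average of inverses of principal submatrices [16]. Its second half is a form of Schur's test.

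**Proposition 3.2.** *Let $N_1,\dots,N_m$ be pairwise separably coupled, and let $B$ have a center $h\in N_1+\dots+N_m$. Suppose that $K(\Pi_VB)\le\kappa_i$ for every face $E$ of $N_i$ whose span $V$ satisfies $\Pi_Vh\in E$. Then $K(B)\le\kappa_1+\dots+\kappa_m$.*

**Proof.** In the notation of (2.2), define a linear function of symmetric matrices by

$$K[M]=\langle Mh,h\rangle-\langle MZ_1,Z_1\rangle-\langle MZ_2,Z_2\rangle.$$

Thus $K[\Pi_V]=K(\Pi_VB)$. If $M'\preceq M$ and $M'h=Mh$, then $K[M]\le K[M']$.

For a positive definite $Q$ and a subspace $V$, let $M(Q,V)z$ be the maximizer of $2\langle u,z\rangle-\langle Qu,u\rangle$ over $u\in V$. The matrix $M(Q,V)$ is symmetric, and the maximum value is $\langle M(Q,V)z,z\rangle$. Consequently, for a subspace $V'$,

$$M(Q,V)h\in V'\subset V\ \Longrightarrow\ M(Q,V')h=M(Q,V)h\ \text{ and }\ K[M(Q,V)]\le K[M(Q,V')]. \tag{3.2}$$

We claim that if $E$ is a face of $N_i$ with span $V$, then

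$$Q=I+\sum_{l=1}^kg_lg_l^*,\quad g_l\in N_i^\circ,\quad M(Q,V)h\in E\quad\Longrightarrow\quad K[M(Q,V)]\le\kappa_i. \tag{3.3}$$

We use induction on $k+\dim V$. The case $k=0$ is the hypothesis. Otherwise put $g=g_k$ and $Q_0=Q-gg^*$. If $g\perp V$, we can replace $Q$ by $Q_0$. If not, set

$$M_\lambda=M(Q_0+\lambda gg^*,V)\quad(0\le\lambda<\infty),\qquad M_\infty=M(Q_0,V\cap g^\perp).$$

The Sherman-Morrison formula gives

$$M_\lambda=M_0-\frac{\lambda}{1+\lambda\langle M_0g,g\rangle}(M_0g)(M_0g)^*,$$

so $M_\lambda$ runs monotonically along the segment from $M_0$ to $M_\infty$. The values $\lambda\in[0,\infty]$ with $M_\lambda h\in E$ form a closed interval containing 1. By linearity, $K[M_1]\le K[M_\lambda]$ at one of its endpoints $\lambda$. There are three cases.

- If $\lambda=0$, the induction hypothesis applies to $Q_0$.
- If $0<\lambda<\infty$, then $M_\lambda h$ is on the relative boundary of $E$, hence in a face of smaller dimension. Apply (3.2) and the induction hypothesis.
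- If $\lambda=\infty$, then $M_\infty h\in E\cap g^\perp$, which is a face because $g\in N_i^\circ$. Apply (3.2) to $Q_0$ and the span of this face, and then the induction hypothesis.

This proves (3.3).

Now write $h=\sum v_i$ with $v_i\in N_i$. Let $E_i$ be the face having $v_i$ in its relative interior, and let $V_i$ be its span. For $i<j$, the representation (3.1) extends to $V_i\times V_j$. A term with $\langle g_l,v_i\rangle=0$ or $\langle g_l',v_j\rangle=0$ vanishes identically there and can be dropped. For each remaining term, the ratio $\mu=\langle g_l',v_j\rangle/\langle g_l,v_i\rangle$ is positive, and

$$2\langle g_l,u_i\rangle\langle g_l',u_j\rangle\le\mu\langle g_l,u_i\rangle^2+\mu^{-1}\langle g_l',u_j\rangle^2,$$

with equality at $(v_i,v_j)$. Summing, we obtain matrices $Q_i$ of the form in (3.3) such that

$$\Big|\sum_iu_i\Big|^2\le\sum_i\langle Q_iu_i,u_i\rangle\quad\text{on }V_1\times\dots\times V_m, \tag{3.4}$$

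with equality at $(v_1,\dots,v_m)$.

Put $L_i=M(Q_i,V_i)$. The two sides of (3.4) have the same derivative at the point of equality. This says that $\langle Q_iv_i,u\rangle=\langle h,u\rangle$ for $u\in V_i$, that is, $L_ih=v_i$. Moreover, for every $z$,

$$\sum_i\langle L_iz,z\rangle=\max_{u_i\in V_i}\Big\{2\Big\langle\sum_iu_i,z\Big\rangle-\sum_i\langle Q_iu_i,u_i\rangle\Big\}\le|z|^2.$$

Thus $\sum L_i\preceq I$ and $\sum L_ih=h$. By (3.3), $K(B)=K[I]\le\sum K[L_i]\le\sum\kappa_i$. $\square$

**Theorem 3.3** (addition rule). *For $i=1,\dots,m$, let $C_i\subset\mathbb R^n$ be prox-regular, for instance fully amenable, with curvature $\le\kappa_i\in\mathbb R$. Suppose that the cones $N(x|C_i)$ are pairwise separably coupled at every point $x$ of $C=\bigcap_iC_i$. Then $C$ is prox-regular and has curvature $\le\kappa_1+\dots+\kappa_m$.*

**Proof.** By (1.2), normals $v_i$ to the $C_i$ at a point of $C$ satisfy $|\sum v_i|^2\ge\sum|v_i|^2$. Hence (1.1) holds, and $N(x|C)=\sum N(x|C_i)$ by [4, 6.42]. The same inequality gives (2.1) for $C$ with constant $\sqrt m\,\rho$.

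Let $B$ be a contact element of every $C_i$ at $x$, with a center in $N(x|C)$. Proposition 2.6 supplies the hypotheses of Proposition 3.2, so $K(B)\le\sum\kappa_i$. Proposition 2.5 completes the proof. $\square$

**Corollary 3.4.** *Let the sets $C_i$ be prox-regular with curvature $\le\kappa_i$. Suppose that all but at most one are given locally by $\mathcal C^2$ equations and inequalities with linearly independent active gradients. If (1.2) holds at every point of their intersection, the intersection has curvature $\le\kappa_1+\dots+\kappa_m$.*

**Proof.** In each pair of normal cones one, say $N_1$, consists of the vectors $u=\sum y_la_l$ with $y_l\ge0$ for $l\le s$, the $a_l$ being independent. The coordinates $y_l$ are linear functions of $u$. By (1.2), $-a_l\in N_2^\circ$ for $l\le s$, and $a_l\perp N_2$ for $l>s$. So $\langle u,u'\rangle=\sum_{l\le s}(-y_l(u))\langle-a_l,u'\rangle$ has the form (3.1). $\square$

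The sum cannot be lowered. Remove from $\mathbb R^4$ two open balls of radii $\kappa_1^{-1/2}$ and $\kappa_2^{-1/2}$ whose boundaries meet at right angles. The two complements have curvature $\le\kappa_i$ by [3]. The boundaries meet in a 2-sphere of curvature $\kappa_1+\kappa_2$, whose second fundamental form is a contact element of the intersection with a center in the normal cone. Proposition 2.6 excludes any smaller bound.

To test the hypotheses of the rule we use the following model. Let $N_1,N_2\subset\mathbb R^k$ be polyhedral cones whose spans $W_1,W_2$ meet only at 0. For a quadratic mapping $B:\mathbb R^2\to\mathbb R^k$, put

$$C_i=\{(p,w)\in\mathbb R^2\times\mathbb R^k\mid w-\tfrac12B(p)\in N_i^\circ\}. \tag{3.5}$$

These sets and their intersection are fully amenable, and (1.1) holds. By Proposition 2.2, $B$ is a contact element of $C_1\cap C_2$ at the origin, where the normal cone is $\{0\}\times(N_1+N_2)$.

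At any $(p,w)\in C_i$, the normals are the vectors $v_y=(-\frac12\nabla B(p)^*y,\,y)$ with $y$ in some face $E$ of $N_i$. By (2.5), every contact element $B'$ of $C_i$ at that point satisfies

$$\langle v_y,B'(q)\rangle=\langle y,B(\bar q)\rangle\quad\text{for }y\in E, \tag{3.6}$$

where $\bar q$ is the $\mathbb R^2$-component of $q$.

**Theorem 3.5** (necessity of the angle condition). *Let $N_1,N_2$ be as above, and suppose that some vector of $N_1$ makes an obtuse angle with some vector of $N_2$. Then for every $\kappa$ there is a choice of $B$ for which both sets (3.5) have curvature $\le0$, while $C_1\cap C_2$ does not have curvature $\le\kappa$.*

**Proof.** Choose $v_1\in N_1$ with $v_2:=\Pi_{N_2}(-v_1)\ne0$, and put $\nu=v_1+v_2$. Let $E_i$ be the face of $N_i$ with $v_i$ in its relative interior. The functional $\langle\nu,\cdot\rangle$ is nonnegative on $N_2$ and vanishes at $v_2$, so $\nu\perp E_2$. Since $W_1\cap W_2=\{0\}$, we can choose $u,u'$ with

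$$u\perp W_2,\qquad u-\nu\perp W_1,\qquad u'\perp W_1,\qquad\langle u',v_2\rangle>\kappa.$$

Let $B(p)=p_1^2u+p_2^2u'$.

For $y\in N_i$, the form $\langle y,B(\cdot)\rangle$ has rank at most one. If a contact element $B'$ of $C_i$ has a center $v_y$, then (2.3) with $V=\mathbb Rv_y$ and (3.6) give $K(B')\le0$. So $C_i$ has curvature $\le0$ by Proposition 2.5.

On the other hand, $E=E_1+E_2$ is a face of $N_1+N_2$ with $\nu$ in its relative interior. For $V=\operatorname{span}E$ we have $\Pi_VB(p)=p_1^2\nu+p_2^2\Pi_Vu'$. For small $\delta$, the center $\frac12(\delta^{-2}\nu+\delta^2\Pi_Vu')$ lies in $E$. Since $K(\Pi_VB)=\langle\nu,u'\rangle>\kappa$, Proposition 2.6 gives the conclusion. $\square$

One might expect (1.2) to suffice for all fully amenable sets. It does not. The next example uses two squares rotated by $45^\circ$ relative to each other, the configuration behind the inequality of Clauser, Horne, Shimony and Holt [17].

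**Example 3.6.** *There are fully amenable subsets $C_1,C_2$ of an open ball in $\mathbb R^8$, each given by four quadratic inequalities, and a number $\kappa>0$ with the following properties. Each $C_i$ has curvature $\le\kappa$, and (1.2) holds throughout $C_1\cap C_2$, but $C_1\cap C_2$ does not have curvature $\le2\kappa$.*

For small $\varepsilon>0$, take orthonormal triples $b_0,b_1,b_2$ and $b_0',b_1',b_2'$ in $\mathbb R^6$ with

$$\langle b_0,b_0'\rangle=\tfrac9{25}\varepsilon,\qquad\langle b_1,b_1'\rangle=\langle b_2,b_2'\rangle=\varepsilon,$$

and all other mixed products zero. Let

$$N_1=\Big\{\sum y_lb_l\ \Big|\ \max(|y_1|,|y_2|)\le\tfrac12y_0\Big\},\qquad N_2=\Big\{\sum y_lb_l'\ \Big|\ |y_1|+|y_2|\le\tfrac1{\sqrt2}y_0\Big\}.$$

Since $\frac1{2\sqrt2}<\frac9{25}$, nonzero vectors of $N_1$ and $N_2$ have positive inner product. So (1.2) holds for the sets (3.5) near the origin.

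Define $B$ by (2.2) with $h=b_0+b_0'$ and $Z_l=\frac{\sqrt3}4(b_l+b_l')$. Then $h\in N_1+N_2$, and

$$K(B)=\tfrac54-\tfrac3{100}\varepsilon,\qquad K(\Pi_{W_i}B)=\big(1+\tfrac9{25}\varepsilon\big)^2-\tfrac38(1+\varepsilon)^2=\tfrac58-\tfrac3{100}\varepsilon+O(\varepsilon^2).$$

If $V$ is the span of a face of $N_i$ of dimension 2, 1 or 0, then $K(\Pi_VB)$ tends to $\frac{23}{40}$, $\frac{29}{48}$ or $0$, respectively, as $\varepsilon\searrow0$. All three numbers are less than $\frac58$. Fix $\varepsilon$ so small that $\kappa=\frac58-\frac2{100}\varepsilon$ exceeds $K(\Pi_VB)$ for every face of either cone.

Let $B'$ be a contact element of $C_i$ at $(p,w)$ with a center in the normal cone. By (3.6), its projection on the span of that cone is $q\mapsto A_pB(\bar q)$, where $A_p$ is linear and tends to the corresponding $\Pi_V$ as $p\to0$. By (2.3), $K(B')\le J^2K(A_pB)$, where $J\in[-1,1]$ is the Jacobian of $q\mapsto\bar q$. Hence $K(B')\le\kappa$ near the origin, and each $C_i$ has curvature $\le\kappa$ in a small ball by Proposition 2.5. But $K(B)>2\kappa$, so Proposition 2.6 excludes the bound $2\kappa$ for the intersection.

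We turn finally to infinite intersections of sets that need not be prox-regular. Say that a set *fills triangles* if it contains every solid triangle whose three sides it contains. This form of two-convexity is preserved by translations and by arbitrary intersections.

**Theorem 3.7** (supremum rule). *Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz with constant 1. Then $\operatorname{epi}f$, with its length metric, is CAT(0) if and only if it fills triangles. Consequently, a finite-valued supremum of any family of 1-Lipschitz functions with CAT(0) epigraphs has a CAT(0) epigraph. For $n\ge3$, both assertions fail if 1 is replaced by any larger constant.*

**Proof.** Suppose $\operatorname{epi}f$ is CAT(0) and contains the sides of a Euclidean triangle. That triangle is its own comparison triangle, so $d(y,y')\le|y-y'|$ for points $y,y'$ on its sides. The segment $[y,y']$ therefore lies in $\operatorname{epi}f$.

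Conversely, suppose $\operatorname{epi}f$ fills triangles, and put

$$f_\varepsilon(x)=\sup_y\{f(x+y)-|y|^2/2\varepsilon\}.$$

This function is 1-Lipschitz, lies between $f$ and $f+\varepsilon/2$, and becomes convex when $|x|^2/2\varepsilon$ is added. Thus $C=\operatorname{epi}f_\varepsilon$ is prox-regular. It fills triangles, being an intersection of translates of $\operatorname{epi}f$. Its normals lie in the cone $\{(v,-\lambda)\mid|v|\le\lambda\}$, in which all inner products are nonnegative.

Let $B$ be a contact element at $x\in C$ with a center $h\in N(x|C)$. We show that $K(B)\le0$. This is clear if $h=0$. Otherwise write $h=\sum v_i$, where each $v_i\ne0$ spans an extreme ray of $N(x|C)$. These rays are pairwise separably coupled. By Proposition 3.2 it suffices to show that each form $\langle v_i,B(\cdot)\rangle$ has nonpositive determinant. Since $\langle v_i,h\rangle>0$, the only alternative is that one of them is positive definite.

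Suppose this happens for $v=v_i$. Take a triangle $\Delta\subset P$ with 0 in its relative interior. For small $\delta>0$, the compact set $\{\delta v-\frac12B(p)\mid p\in\partial\Delta\}$ lies in the interior of a polytope contained in the half-space $(\mathbb R_+v)^\circ$. Apply (2.11) to the vertices of this polytope. We obtain $w\perp v$ such that $z=w+\delta v$ satisfies

$$z-\tfrac12B(p)\in T(x|C)\quad\text{for all }p\in\partial\Delta.$$

By (2.4), the sides of the triangle $x+t\Delta+t^2z$ lie within $o(t^2)$ of $C$. As $C$ is a Lipschitz epigraph, an upward shift of size $o(t^2)$ puts them in $C$. The shifted triangle then lies in $C$, so $C$ contains a point $x+t^2z+o(t^2)$. Since $\langle v,z\rangle>0$, this contradicts (2.1).

By Proposition 2.5, $C$ has curvature $\le0$. It is complete and simply connected, hence CAT(0) by the Cartan-Hadamard theorem [1, II.4.1]. Let $e$ be the upward unit vector. From $\operatorname{epi}f+\varepsilon e\subset C\subset\operatorname{epi}f$ we get

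$$d_{\operatorname{epi}f}(y,y')-2\varepsilon\le d_C(y+\varepsilon e,y'+\varepsilon e)\le d_{\operatorname{epi}f}(y,y').$$

So the complete space $\operatorname{epi}f$ is a four-point limit of CAT(0) spaces, and it is CAT(0) by [1, II.3.9]. The assertion about suprema follows by intersecting epigraphs.

For the last assertion, take $\lambda>1$ and $\delta>0$, and let

$$f_1(x)=\lambda x_3-\delta\sqrt{1+x_1^2},\qquad f_2(x)=-\lambda x_3-\delta\sqrt{1+x_2^2}.$$

Their Lipschitz constant $(\lambda^2+\delta^2)^{1/2}$ can be arbitrarily close to 1. Each Hessian has rank one, so each epigraph is CAT(0) by [3] and the Cartan-Hadamard theorem. The intersection of the epigraphs therefore fills triangles.

At $(0,-\delta)$ the two constraint gradients make an obtuse angle. Their dual basis $u,u'$ in the plane they span thus lies in the normal cone of the intersection and has $\langle u,u'\rangle>0$. The mapping $B(p)=\delta(p_1^2u+p_2^2u')$ on the $(x_1,x_2)$-plane is a contact element with a center in that cone, and $K(B)=\delta^2\langle u,u'\rangle>0$. By Proposition 2.6, the epigraph of $\max\{f_1,f_2\}$ is not CAT(0). $\square$

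**Remark:** For two polyhedral normal cones with independent spans, one of which comes from independent gradients, Corollary 3.4 and Theorem 3.5 identify (1.2) as the exact condition for an addition rule. When neither cone is of that kind, (3.1) is sufficient and (1.2) is not. We do not claim that (3.1) is then necessary.
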